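# Continuous-time Risk-sensitive Reinforcement Learning at Polynomial Cost: Minimax Rates via Variation Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete time, reinforcement learning (RL) with the exponential criterion needs, in the worst case, a number of episodes exponential in the risk sensitivity coefficient $\epsilon$. This paper shows that the cost is polynomial for nondegenerate diffusions on the $d$-dimensional torus, and determines its exponent under drift control. With noisy rewards, $A$ actions, and a bounded class of $N$ candidates containing the optimal value function and q-function, the minimax number of episodes for a $\delta$-optimal policy is of order $A|\epsilon|^{d/2}\log N/\delta^2$, up to a factor $\log A$. With exact rewards and high accuracy, the exponent is $d/2-1$. The upper bound is attained by a model-free, off-policy estimator built on the quadratic variation penalty of Jia (2024), and the lower bound holds for every online algorithm. I also replace the Kullback–Leibler divergence by general convex costs of model distortion. The quadratic variation is then replaced by other variation functionals, and the same minimax law holds, governed by a single length scale. With controlled volatility, the cost of the exponential criterion remains polynomial.

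***Keywords:*** risk-sensitive control, continuous-time reinforcement learning, q-learning, variation penalty, minimax sample complexity

## 1 Introduction

The exponential criterion is a standard way to express aversion to risk, or distrust of a model, in dynamic decisions. Its statistical price is severe. In a Markov decision process with horizon $H$, the number of samples needed grows exponentially in $|\epsilon|H$, even with a simulator. The criterion is dominated by trajectories that the learner almost never sees.

Jia (2024) showed that for diffusions the criterion can be handled without exponentials. It suffices to add the quadratic variation of the value process to the martingale condition of q-learning. That paper argues that this is an advantage of continuous time, and proves convergence for Merton's problem. It leaves two questions. Is the advantage statistical, in the sense that the exponential price disappears? And can ambiguity other than the Kullback–Leibler (KL) divergence be learned through a penalty? The second question is posed in its closing paragraph.

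The first contribution of this paper answers the first question for nondegenerate diffusions on the torus. Under drift control the price of risk sensitivity is $|\epsilon|^{d/2}$, with matching upper and lower bounds. No simulator, Bellman completeness, or quantitative smoothness of the drift and reward is needed.

The explanation is that risk sensitivity sets a spatial resolution $\rho\asymp|\epsilon|^{-1/2}$. The optimal value function has gradient $O(\rho)$, so the worst-case model adds a drift of size $O(1/\rho)$. Against nondegenerate noise, such a drift cannot confine the state to a region much narrower than $\rho$. The worst-case law of the path may have an exponentially large likelihood ratio, but its one-time marginals have density $O(\rho^{-d})$. The penalized martingale condition is local in time, and so only these marginals matter.

The second contribution is that this law is not special to the KL divergence. For any convex penalty $g$ of at most quadratic growth, applied to the volatility of the value process, the price is $\rho^{-d}$ with $\rho=g^{-1}(1)$. One estimator serves all such penalties and both attitudes to risk.

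Finally, I examine the assumptions. The exponential price returns if the same diffusion earns rewards only on a fixed time grid, or if the state space is unbounded. It does not return when the volatility is controlled.

### Related literature

Fei et al. (2020) proved an exponential lower bound for episodic risk-sensitive RL, and Mortensen and Talebi (2025) proved one with a generative model. Essakine and Vernade (2026) and Bahrami et al. (2026) give upper bounds with the matching exponential factor. The former trace it to the $\chi^2$-divergence between the tilted and nominal path laws. Offline guarantees with linear features also carry an exponential factor (Zhang et al., 2024). Replacing path ratios by marginal ratios is a familiar idea in risk-neutral off-policy evaluation (Liu et al., 2018).

The continuous-time framework is due to Wang et al. (2020) and Jia and Zhou (2023). The closest finite-sample work is Mou (2026), who uses ellipticity to obtain oracle inequalities for risk-neutral fitted q-learning. To my knowledge, the minimax dependence on risk sensitivity has not been determined before in continuous time. Estimation by pairwise tests follows the approach of Birgé (2006), and Xie and Jiang (2021) use a tournament to learn from realizability alone. The lower bound adapts the contextual bandit construction of Agarwal et al. (2012).

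The objectives considered here are classical; see Chen and Epstein (2002), Skiadas (2003), Delbaen et al. (2010), and Stadje (2010). My gradient estimate is a variant, uniform in the penalty, of those of Cheng and Yau (1975) and Lions (1985). It is proved by blow-up, as in Cirant and Verzini (2022). The convex change of unknown in the proof of the upper bound is related to comparison arguments of Kobylanski (2000) and Briand and Hu (2008).

### Structure of the paper

Section 2 sets up the problem. Section 3 gives the estimator and the minimax rate. Section 4 varies the assumptions, Section 5 lists the rates for specific criteria, and Section 6 discusses limitations. The proofs are collected in the Appendix.

## 2 Problem Formulation

Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\iint$ for the integral over $[0,1]\times\mathbb T^d$. Matrices carry the operator norm. The letters $c,C$ denote positive constants that depend only on $d$ and on the constants $K,L$ below. They never depend on the strength of risk sensitivity.

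### 2.1 Model-based formulation

The horizon is $[0,1]$, and the action set $\mathcal A$ has $A\ge2$ elements. The state takes values in $\mathbb T^d$ and follows
$$dX_t=b(X_t,a_t)\,dt+\sigma(X_t)\,dW_t ,$$
where $W$ is a $d$-dimensional Brownian motion. A policy is a Borel map $\pi:[0,1]\times\mathbb T^d\to\mathcal A$. Given a running reward $r$ and a terminal reward $h$, the exponential criterion is
$$J(\pi)=\mathbb E\Big[\frac1\epsilon\log\mathbb E^\pi\Big(\exp\Big\{\epsilon\int_0^1r(X_t,a_t)\,dt+\epsilon h(X_1)\Big\}\,\Big|\,X_0\Big)\Big].\tag{1}$$
I treat it as one member of a larger family.

**Definition 1.** A *penalty* is a convex function $g:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $g(z)/z^2$ is nonincreasing. Its *resolution* is $\rho=g^{-1}(1)$. Its conjugate is $g^*(y)=\sup_{z\ge0}\{yz-g(z)\}$.

For a bounded Borel function $u(t,x)\in\mathbb R^d$, let $\mathbb P^{\pi,u}$ be the law of the state under $\pi$ when the drift is $b+\sigma u$. Fix $\varsigma=-1$ for risk aversion or $\varsigma=+1$ for risk seeking, and put
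$$\mathcal J(\pi,u)=\mathbb E^{\pi,u}\Big[\int_0^1\big(r-\varsigma g^*(|u|)\big)dt+h(X_1)\Big].$$
The objective is $J(\pi)=\inf_u\mathcal J(\pi,u)$ if $\varsigma=-1$, and $J(\pi)=\sup_u\mathcal J(\pi,u)$ if $\varsigma=+1$. Let $J^*=\sup_\pi J(\pi)$.

By the classical variational formula, (1) is the case $g(z)=|\epsilon|z^2/2$ and $\varsigma=\operatorname{sgn}\epsilon$. Then $\rho=\sqrt{2/|\epsilon|}$. In general, small $\rho$ means strong sensitivity.

**Assumption 1.** We have $\rho\le1$, and for some $K\ge1$:

(i) $|b|,|r|\le K$. Both are Lipschitz in $x$, with arbitrary Lipschitz constants.

(ii) $\sigma$ is $K$-Lipschitz, $|\sigma|\le K$, and $\Sigma:=\sigma\sigma^\top\succeq K^{-1}I$.

(iii) $X_0$ has a density with values in $[1/K,K]$.

(iv) $h$ is known and smooth, with $|\nabla h|\le K\rho$ and $|\nabla^2h|\le K$.

Condition (iv) includes $h=0$. Larger terminal rewards are treated in Section 4.3. Define
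$$\mathcal H^aV=\partial_tV+\tfrac12\operatorname{tr}(\Sigma\nabla^2V)+b(\cdot,a)\cdot\nabla V+r(\cdot,a)+\varsigma g(|\sigma^\top\nabla V|),$$
and write $\mathcal H^\pi$ when $a=\pi(t,x)$.

**Theorem 1.** *Under Assumption 1, the equation*
$$\max_a\mathcal H^aV=0,\qquad V(1,\cdot)=h,\tag{2}$$
*has a unique solution $V^*\in C^{1,2}([0,1]\times\mathbb T^d)$, and $J^*=\mathbb EV^*(0,X_0)$. Moreover, $|\nabla V^*|\le C\rho$, where $C$ depends only on $d$ and $K$.*

The optimal q-function is $q^*(\cdot,\cdot,a)=\mathcal H^aV^*$.

### 2.2 Reinforcement learning formulation

The agent does not know $b$, $r$ or $\sigma$. In each of $n$ episodes it observes the paths of the state, of the action, and of
$$dY_t=r(X_t,a_t)\,dt+s\,dW'_t .$$
Here $W'$ is an independent Brownian motion and $s\in[0,1]$. This is measurement noise and does not enter the objective. Put $v=s+\rho$.

The actions may come from any nonanticipating behavior. The data have *coverage* $\Lambda$ if in each episode, conditionally on the earlier episodes,
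$$\mathbb E\int_0^1\psi(t,X_t,a_t)\,dt\ge\frac1\Lambda\sum_a\iint\psi(t,x,a)\qquad\text{for all Borel }\psi\ge0 .\tag{3}$$
An online agent can always obtain $\Lambda\le CA$ by holding one uniformly drawn action throughout each episode (Appendix A.1).

**Definition 2.** A *candidate* is a pair $f=(V_f,q_f)$ with $V_f\in C^{1,2}$, $V_f(1,\cdot)=h$, $q_f$ continuous, and $\max_aq_f\equiv0$. Its policy $\pi_f$ selects the first maximizer of $q_f$. Its *residual* is $\mathcal E_f=\mathcal H^aV_f-q_f$. Write
$$\mathcal E_f=k_f+b\cdot\nabla V_f+r,\qquad k_f=\partial_tV_f+\tfrac12\operatorname{tr}(\Sigma\nabla^2V_f)+\varsigma g(|\sigma^\top\nabla V_f|)-q_f .$$
For $L\ge1$, the candidate is *$L$-bounded* if $|\nabla V_f|\le L\rho$ and $|k_f|\le L$.

By Theorem 1, the optimal pair is always $L$-bounded for some $L=L(d,K)$. Boundedness does not involve $b$ or $r$, so if $\sigma$ is known it can be enforced by discarding candidates. If $\sigma$ is unknown, the bound on $k_f$ follows from the gradient bound together with bounds on $\partial_tV_f$, $\nabla^2V_f$ and $q_f$.

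## 3 Risk-sensitive q-Learning

### 3.1 Martingale characterization

Let $\langle V_f\rangle$ be the quadratic variation of $V_f(t,X_t)$. Define the observable process
$$dZ^f_t=dV_f(t,X_t)+dY_t-q_f(t,X_t,a_t)\,dt+\varsigma g\Big(\sqrt{d\langle V_f\rangle_t/dt}\Big)dt .\tag{4}$$
For the exponential criterion, the last term is Jia's penalty $\frac\epsilon2\,d\langle V_f\rangle_t$. By Itô's formula,
$$dZ^f_t=\mathcal E_f\,dt+dM^f_t,\qquad dM^f_t=\nabla V_f^\top\sigma\,dW_t+s\,dW'_t.\tag{5}$$

**Proposition 1.** *Under Assumption 1 and (3), $Z^f$ is a martingale if and only if $f=(V^*,q^*)$.*

### 3.2 Description of the algorithm

To test the martingale property one integrates $dZ^f$ against a test function. The ideal test function is $\mathcal E_f$, which is unknown. However, $k_f$ is observable along the data, because $\Sigma(X_t)=d\langle X\rangle_t/dt$. Moreover, $\mathcal E_f-\mathcal E_{f'}$ differs from $k_f-k_{f'}$ by at most $K|\nabla V_f-\nabla V_{f'}|$. The algorithm keeps the part of $k_f-k_{f'}$ that no admissible drift can explain.

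**Algorithm 1 (Off-policy q-learning with a variation penalty).** *Inputs:* the $n$ episodes, a finite class $\mathcal F$ of candidates, the bound $K$, and a tolerance $\zeta\in[0,1]$.

1. For $f,f'\in\mathcal F$, evaluate along the data
$$\phi_{f,f'}=\operatorname{sgn}(k_f-k_{f'})\,\big(|k_f-k_{f'}|-K|\nabla V_f-\nabla V_{f'}|-2\zeta\big)^+ .$$
2. Compute
$$S(f,f')=\sum_{\text{episodes}}\int_0^1\Big\{\phi_{f,f'}\,dZ^f_t-\big(\zeta|\phi_{f,f'}|+\tfrac12\phi_{f,f'}^2\big)dt\Big\}.$$
3. Return a minimizer $\hat f$ of $\max_{f'}S(f,f')$, and its policy $\hat\pi=\pi_{\hat f}$.

### 3.3 The minimax rate

**Theorem 2.** *Let Assumption 1 and (3) hold. Suppose that every candidate in $\mathcal F$ is $L$-bounded and that some $f_\circ\in\mathcal F$ has $\sup|\mathcal E_{f_\circ}|\le\zeta$. For $p\in(0,1)$, put*
$$\tau=\frac{\Lambda\,\rho^{-d}\log(3|\mathcal F|/p)}{n}.$$
*Then, with probability at least $1-p$,*
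$$J^*-J(\hat\pi)+\big|\mathbb EV_{\hat f}(0,X_0)-J^*\big|\le C\big(\zeta+v\sqrt\tau+\tau\big),$$
*where the expectation is over $X_0$ only.*

In particular, if $\mathcal F$ contains the optimal pair, an online agent finds a $\delta$-optimal policy with
$$CA\rho^{-d}\Big(\frac{v^2}{\delta^2}+\frac1\delta\Big)\log\frac{3|\mathcal F|}{p}\tag{6}$$
episodes. The approximation error $\zeta$ is not amplified by risk sensitivity. An infinite class can therefore be replaced by a $\zeta$-net for its residuals in the supremum norm.

The proof has three stages. The first shows that $\phi_{\hat f,f_\circ}$ is small. The second shows that the two value functions are close. This does not yet control the policy, since the residual of $\hat f$ may still be as large as $|\nabla V_{\hat f}-\nabla V_{f_\circ}|$. The third stage absorbs that term in the curvature of a nonlinear blend of the two value functions, without losing a power of $\rho$.

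**Theorem 3.** *Let $K,L\ge3d+6$. There is $c=c(d)>0$ with the following property. Take any penalty with $\rho\le c$, either sign $\varsigma$, any $s\in[0,1]$, any $N\ge A\ge2$, and $0<\delta\le cv$. Then there are at most $N$ environments satisfying Assumption 1, all with $\sigma=I$, such that:*

*(i) their optimal pairs form an $L$-bounded class;*

*(ii) any algorithm that uses $n$ episodes and returns a $\delta$-optimal policy with probability at least $3/4$ in each environment must have*
$$n\ge c\,A\rho^{-d}\,\frac{v^2}{\delta^2}\,\frac{\log N}{\log A}.$$

*The algorithm may know the family, choose its actions adaptively, and return any policy.*

Thus (6) is optimal up to the factor $\log A$ whenever $\rho\le c$ and $\delta\le\min\{cv,v^2\}$. For $s=1$ this covers every sufficiently small $\delta$, uniformly in the risk sensitivity.

## 4 Extensions

### 4.1 Contrast with discrete time and unbounded states

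**Proposition 2.** *Let $b=0$, $\sigma=I$, $h=0$, $s=0$, $A=2$ and $\epsilon=-\kappa$. In each case below, for all large $\kappa$, there are two Lipschitz rewards with values in $[-1,0]$ such that finding a $1/8$-optimal policy with probability $3/4$ under both requires at least the stated number of episodes.*

*(i) The state space is $\mathbb T^d$. For a fixed $H$, the integral in (1) is replaced by $H^{-1}\sum_{j=1}^Hr(X_{j/H},a_j)$, and rewards are observed only at these times. The number is $e^{\kappa/(2H)}/(4H)$.*

*(ii) Time is continuous, the state space is $\mathbb R$, and $X_0$ is uniform on $[0,1]$. The number is $e^{\kappa/200}$.*

In (i) the data cover the state space uniformly, so coverage alone does not explain Theorem 2. A discrete chain earns a full period's reward by landing in a tiny set. A diffusion must stay in the set to earn it.

### 4.2 Controlled volatility

Let $\sigma$ depend on the action, with Assumption 1(ii) holding for each action. Algorithm 1 is unchanged. The state equation under a Borel policy now has weak solutions that need not be unique, and the next bound holds for each of them.

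**Theorem 4.** *Consider the criterion (1) with controlled volatility, and suppose that (2) has a $C^{1,2}$ solution. Then the optimal pair is $L$-bounded for some $L=L(d,K)$. Under the other hypotheses of Theorem 2, with probability at least $1-p$,*
$$J^*-J(\hat\pi)\le C\rho^{-1}\big(\zeta+\tau^{1/(d+1)}\big).$$

When $\zeta=0$, it follows that $C\Lambda|\epsilon|^{d+1/2}\delta^{-(d+1)}\log(3|\mathcal F|/p)$ episodes suffice. I do not claim that these exponents are sharp.

### 4.3 Entropy regularization and terminal rewards

Let the temperature $\lambda>0$ satisfy $\lambda\log A\le K$. The exploratory problem is the problem of Section 2 with actions $m$ in the probability simplex, drift $\sum_am_ab(\cdot,a)$, and reward $\sum_am_a(r(\cdot,a)-\lambda\log m_a)$.

Normalize candidates by $\sum_ae^{q_f/\lambda}=1$. Then $\sum_am_a(q_f-\lambda\log m_a)$ has maximum zero, attained at the Gibbs policy. Both $\mathcal E_f$ and $k_f-k_{f'}$ are linear in $m$, so their largest absolute values occur at pure actions. The proofs of Theorems 1 and 2 therefore apply unchanged, with $\hat\pi=e^{q_{\hat f}/\lambda}$.

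Next consider (1) with a terminal reward that only satisfies $|\nabla h|,|\nabla^2h|\le K$. Divide $r$, $h$ and $s$ by $|\epsilon|$, and multiply $\epsilon$ by $|\epsilon|$. This divides $J$ by $|\epsilon|$ and restores Assumption 1, with $\rho=\sqrt2/|\epsilon|$. Applied to the rescaled problem, (6) becomes $CA|\epsilon|^d(\delta^{-2}+|\epsilon|\delta^{-1})\log(3|\mathcal F|/p)$, which is again polynomial.

## 5 Applications

The table gives the factor multiplying $A\log N/\delta^2$ in the minimax number of episodes. It holds for small $\rho$ and $\delta$, up to constants and the factor $\log A$.

| Criterion | $g(z)$ | Noisy rewards ($s=1$) | Exact rewards ($s=0$, $\delta\le\rho^2$) |
|---|---|---|---|
| Exponential, $\kappa=\lvert\epsilon\rvert$ | $\kappa z^2/2$ | $\kappa^{d/2}$ | $\kappa^{d/2-1}$ |
| All distortions with $\lvert u\rvert\le\kappa$ | $\kappa z$ | $\kappa^{d}$ | $\kappa^{d-2}$ |
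| Power penalty, $1<\gamma<2$ | $\kappa z^\gamma$ | $\kappa^{d/\gamma}$ | $\kappa^{(d-2)/\gamma}$ |

The second row is the $\kappa$-ignorance model of Chen and Epstein (2002). The last column shows that in dimension one, with exact rewards and high accuracy, stronger risk sensitivity makes learning cheaper. The value function becomes flatter, and errors in the drift matter less.

For $g(z)=\kappa z^\gamma$ with $1\le\gamma\le2$, the accumulated penalty in (4) is the limit in probability of the realized power variation
$$\frac{\varsigma\kappa}{m_\gamma}\,(\Delta t)^{1-\gamma/2}\sum_j\big|V_f(t_{j+1},X_{t_{j+1}})-V_f(t_j,X_{t_j})\big|^\gamma ,$$
where $t_j=j\Delta t$ and $m_\gamma$ is the $\gamma$-th absolute moment of a standard normal variable (Jacod and Protter, 2012, Chapter 3). For bounded drift ambiguity, the squared increment in Jia's temporal difference is thus replaced by a rescaled absolute increment.

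## 6 Discussions

For nondegenerate diffusions on the torus, risk sensitivity acts as a change of spatial resolution. With noisy rewards, its statistical price is the number of cells at that resolution, whichever penalty is used.

The results have limits. They concern sample size: Algorithm 1 compares all pairs of candidates and uses continuously observed paths. The coefficients are time-homogeneous, and the constants depend on the dimension. The hard instances in Theorem 3 vary on the scale $\rho$, so a fixed bound on the smoothness of $r$ may lower the exponent. That exponent, the sharp rate under volatility control, and the ergodic problem are not settled here.

## Appendix A. Proof of Statements

### A.1 Preliminaries

In this subsection, constants may also depend on a given number $C_0\ge1$.

**The penalty.** Let $g'$ denote the right derivative. Definition 1 gives
$$zg'(z)\le2g(z),\qquad\text{and}\qquad z/\rho\le g(z)\le z^2/\rho^2\ \text{ for }z\ge\rho .$$
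Hence $g$ is $(2C_0/\rho)$-Lipschitz on $[0,C_0\rho]$. Taking $z=\rho^2y/2$ in the conjugate gives $g^*(y)\ge\rho^2y^2/4$ for $y\ge2/\rho$.

**A verification identity.** Let $U\in C^{1,2}$ with $U(1,\cdot)=h$, and put $z=\sigma^\top\nabla U$. Itô's formula gives
$$\mathcal J(\pi,u)=\mathbb EU(0,X_0)+\mathbb E^{\pi,u}\int_0^1(\mathcal H^\pi U-\varsigma\Gamma)\,dt,\qquad \Gamma=g(|z|)+g^*(|u|)-\varsigma u\cdot z\ge0.\tag{7}$$
The gap $\Gamma$ vanishes for $u_U=\varsigma g'(|z|)z/|z|$, taken to be $0$ where $z=0$.

Suppose $|\nabla U|\le C_0\rho$. Then $|u_U|\le C/\rho$. By the lower bound on $g^*$, there is also a constant $C_1$ such that, for every $u$,
$$\Gamma\ge\rho^2|u-\bar u|^2/8,\qquad\text{where }\bar u=u\,\mathbf 1\{|u|\le C_1/\rho\}.\tag{8}$$

**Gaussian bounds.** I use the following result of Aronson (1968). Let $\sigma$ satisfy Assumption 1(ii), and let the drift be Borel and bounded by $C_0$. Then the transition density on $\mathbb R^d$ over an elapsed time $t\le1$ lies between
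$$ct^{-d/2}e^{-C|x-y|^2/t}\quad\text{and}\quad Ct^{-d/2}e^{-c|x-y|^2/t}.$$
The result applies because $\sigma$ is Lipschitz, so the generator can be written in divergence form with bounded drift. The lower bound and Assumption 1(iii) give the coverage $\Lambda\le CA$ claimed after (3).

Rescaling space by $\rho$ and time by $\rho^2$ shows that the same bounds hold for drifts bounded by $C_0/\rho$ and elapsed times $t\le\rho^2$.

For $\psi\ge0$ define
$$\|\psi\|_\rho=\sup\Big\{\int_{\mathbb T^d}\psi\nu:\ 0\le\nu\le\rho^{-d},\ \int\nu\le1\Big\},\qquad[\psi]=\int_0^1\|\psi(t,\cdot)\|_\rho\,dt .$$
Both are monotone, homogeneous and subadditive, and $[1]=1$. Moreover,
$$[\psi]\le\rho^{-d}\iint\psi,\qquad[\psi]\le[\psi^2]^{1/2}.\tag{9}$$

**Lemma 1.** *Consider a diffusion on $\mathbb T^d$ with coefficient $\sigma$, Borel drift bounded by $C_0/\rho$, and transition operators $P_{t,t'}$.*

*(i) For $\psi\ge0$, we have $\|P_{t,t'}\psi\|_\rho\le C\|\psi\|_\rho$. If $t'\ge t+\rho^2$, then also $\sup P_{t,t'}\psi\le C\|\psi\|_\rho$.*

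*(ii) If $X_0$ satisfies Assumption 1(iii) and $0\le\psi(t,x)\le C_0$, then*
$$\mathbb E\int_0^1\psi(t,X_t)\,dt\le\rho^2\log\mathbb E\exp\Big\{\rho^{-2}\int_0^1\psi(t,X_t)\,dt\Big\}\le C[\psi].$$

*Proof.* (i) At elapsed time $\rho^2$, summing the Gaussian bound over $\mathbb Z^d$ bounds the kernel on the torus by $C\rho^{-d}$. The Chapman–Kolmogorov equation extends this to longer times. For shorter times, the integral of the kernel over its starting point is at most $C$. So a density bounded by $\rho^{-d}$ is always carried to one bounded by $C\rho^{-d}$. Both claims follow.

(ii) The first inequality is Jensen's. For the second, let $t_j=(j\rho^2)\wedge1$ and
$$\xi_j=\rho^{-2}\int_{t_j}^{t_{j+1}}\psi(t,X_t)\,dt,\qquad c_j=\rho^{-2}\int_{t_j}^{t_{j+1}}\|\psi(t,\cdot)\|_\rho\,dt .$$
By (i), $\mathbb E\xi_0\le Cc_0$. For $j\ge1$, the conditional mean of $\xi_j$ given the path up to $t_{j-1}$ is at most $Cc_j$.

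Since $\xi_j\le C_0$, we have $e^{2\xi_j}\le1+C\xi_j$. Also, $\xi_{j-2}$ is known at time $t_{j-1}$. Successive conditioning therefore gives
$$\mathbb E\exp\Big\{2\sum_{j\text{ even}}\xi_j\Big\}\le\exp\Big\{C\sum_jc_j\Big\},$$
and the same bound for odd $j$. The Cauchy–Schwarz inequality and $\rho^2\sum_jc_j=[\psi]$ finish the proof. ∎

**Lemma 2.** *Let $U\in C^{1,2}$ satisfy $U(1,\cdot)=h$, $|\nabla U|\le C_0\rho$, and $\mathcal H^\pi U\ge-\psi$, where $0\le\psi\le C_0$. Then $J(\pi)\ge\mathbb EU(0,X_0)-C[\psi]$.*

*Proof.* If $\varsigma=+1$, take $u=u_U$ in (7) and apply Lemma 1(ii).

If $\varsigma=-1$, let $u$ be arbitrary. By Girsanov's theorem and (8),
$$\mathrm{KL}(\mathbb P^{\pi,u}\,\|\,\mathbb P^{\pi,\bar u})\le4\rho^{-2}\,\mathbb E^{\pi,u}\int_0^1\Gamma\,dt.$$
The Donsker–Varadhan inequality and Lemma 1(ii) then give
$$\mathbb E^{\pi,u}\int_0^1(\psi-\Gamma)\,dt\le\frac{\rho^2}4\log\mathbb E^{\pi,\bar u}\exp\Big\{4\rho^{-2}\int_0^1\psi\,dt\Big\}\le C[\psi].$$
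Insert this in (7) and take the infimum over $u$. ∎

### A.2 Proof of Theorem 1 and Proposition 1

**Truncation.** First replace $g$ beyond a point $z_0\ge\rho$ by its tangent line. The new function is still a penalty with resolution $\rho$. Equation (2) is now uniformly parabolic and semilinear, with a nonlinearity that is globally Lipschitz in the gradient. It therefore has a classical solution $V$ (Ladyzhenskaya et al., 1968, Chapter V).

I show that $M:=\max|\sigma^\top\nabla V|\le C\rho$, with $C$ independent of $z_0$. For $z_0\ge C\rho$, the function $V$ then solves the original equation.

**The time derivative.** Assumption 1 gives $|\max_a\mathcal H^ah|\le C$. By the comparison principle, $|V(1-t,\cdot)-h|\le Ct$. Comparing $V$ with its time shifts gives $|\partial_tV|\le C$. Hence
$$\big|\tfrac12\operatorname{tr}(\Sigma\nabla^2V)+\varsigma g(|\sigma^\top\nabla V|)\big|\le C+K|\nabla V|.$$

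**The gradient.** Suppose $M/\rho\to\infty$ along a sequence of problems with the same $d$, $K$ and $\varsigma$. I suppress the index. Let $M$ be attained at $(t_0,x_0)$, and put
$$l=\frac M{g(M)}\le\rho,\qquad w(y)=\frac{V(t_0,x_0+ly)-V(t_0,x_0)}{lM},\qquad\hat g(z)=\frac{g(Mz)}{g(M)}.$$
On $[0,1]$, the function $\hat g$ is 2-Lipschitz, with $\hat g(0)=0$ and $\hat g(1)=1$. With coefficients evaluated at $x_0+ly$, we have $|\sigma^\top\nabla w|\le1$, with equality at $y=0$, and
$$\big|\tfrac12\operatorname{tr}(\Sigma\nabla^2w)+\varsigma\hat g(|\sigma^\top\nabla w|)\big|\le C/g(M)+Kl|\nabla w|.$$
Here $g(M)\ge M/\rho\to\infty$. By interior estimates (Gilbarg and Trudinger, 2001, Theorem 9.11), the functions $w$ are bounded in $W^{2,d+1}_{\rm loc}$. Along a subsequence they converge weakly in that space and strongly in $C^1_{\rm loc}$, while $l$, $\hat g$ and the coefficients converge locally uniformly. Keep the same letters for the limits.

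If $l>0$, then $w$ is periodic and $|\operatorname{tr}(\Sigma\nabla^2w)|\le C|\nabla w|$. The strong maximum principle (ibid., Theorem 9.6) makes $w$ constant. This contradicts $\nabla w(0)\ne0$.

If $l=0$, the coefficients are constant. After a linear change of variables,
$$\tfrac12\Delta w+\varsigma\hat g(|\nabla w|)=0,\qquad|\nabla w|\le1=\partial_1w(0).$$
Differentiating, $w_1=\partial_1w$ is a weak solution of $\frac12\Delta w_1+\mu\cdot\nabla w_1=0$ for some measurable $\mu$ with $|\mu|\le2$. It attains its maximum, so $w_1\equiv1$ (ibid., Theorem 8.19). Then $\nabla w$ is a constant unit vector, and the equation gives $\hat g(1)=0$. This is again a contradiction, and the gradient bound follows.

**Verification.** Uniqueness follows from the comparison principle. Apply (7) with $U=V^*$. Since $\mathcal H^\pi V^*\le0$, $\Gamma\ge0$, and $\Gamma=0$ for $u_U$, we get $J(\pi)\le\mathbb EV^*(0,X_0)$ for either sign. Equality holds for a greedy policy. This proves Theorem 1. The same argument shows that, for any candidate $f$,
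$$\sup|\mathcal E_f|\le\zeta\quad\Longrightarrow\quad|\mathbb EV_f(0,X_0)-J^*|\le\zeta.\tag{10}$$

By (5), $Z^f$ is a martingale exactly when $\mathcal E_f$ vanishes almost everywhere along the data. By (3) and continuity, this means $\mathcal E_f\equiv0$. In that case $V_f$ solves (2), and Proposition 1 follows from uniqueness. ∎

### A.3 Proof of Theorem 2

A subscript $\circ$ refers to $f_\circ$. Put $\ell=\log(3|\mathcal F|/p)$ and $\eta=\zeta+v\sqrt\tau+\tau$.

#### Stage 1: The test function is small

Let $\bar v=KLv$, so that $d\langle M^f\rangle_t\le\bar v^2dt$ for every $f\in\mathcal F$. Sums below run over episodes. For a bounded adapted $\phi$ and any $\beta>0$, the exponential supermartingale and Markov's inequality give
$$\sum\int\phi\,dM^f\le\frac\beta2\sum\int\phi^2dt+\frac{\bar v^2\ell}\beta\tag{11}$$
with probability at least $1-e^{-\ell}$.

Since $|\mathcal E_\circ|\le\zeta$, (11) with $\beta=1$ gives $S(f_\circ,f')\le\bar v^2\ell$ for each $f'$.

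Next fix $f$ and let $\phi=\phi_{f,f_\circ}$. We have
$$\mathcal E_f=k_f-k_\circ+b\cdot(\nabla V_f-\nabla V_\circ)+\mathcal E_\circ,\tag{12}$$
so the definition of $\phi$ gives $\phi\,\mathcal E_f\ge\phi^2+\zeta|\phi|$. Applying (11) to $-\phi$ with $\beta=1/2$,
$$S(f,f_\circ)\ge\tfrac14\sum\int\phi^2dt-2\bar v^2\ell .$$

In each episode the variable $\xi=\int_0^1\min\{\phi^2/v^2,1\}dt$ lies in $[0,1]$, so $e^{-\xi}\le1-\xi/2$. Another use of Markov's inequality shows that, with probability at least $1-e^{-\ell}$, the conditional means of these variables sum to at most $2(\sum\xi+\ell)$.

These $3|\mathcal F|$ events hold together with probability at least $1-p$. Work on this event, and from now on let $f=\hat f$. Minimality gives $S(f,f_\circ)\le\bar v^2\ell$, and so $\sum\int\phi^2dt\le12\bar v^2\ell$. Put $\Phi=\max_a|\phi|\le2L$. By (3),
$$\rho^{-d}\iint\min\{\Phi^2/v^2,1\}\le C\tau .$$
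Split according to whether $\Phi\le v$, and use (9). This gives
$$[\Phi]\le C(v\sqrt\tau+\tau),\qquad[\Phi^2]\le\rho^{-d}\iint\Phi^2\le C\tau.\tag{13}$$

#### Stage 2: The value functions are close

Let $w=V_f-V_\circ$ and $\beta_0=\Phi+K|\nabla w|+2\zeta$. Then $|k_f-k_\circ|\le\beta_0$ for every action. Write $k_f-k_\circ=m-(q_f-q_\circ)$, where
$$m=\partial_tw+\tfrac12\operatorname{tr}(\Sigma\nabla^2w)+\varsigma g(|\sigma^\top\nabla V_f|)-\varsigma g(|\sigma^\top\nabla V_\circ|)$$
does not depend on the action. Both q-functions have maximum zero, so $q_f-q_\circ$ is nonnegative at some action and nonpositive at some action. Therefore
$$|m|\le\beta_0,\qquad|q_f-q_\circ|\le2\beta_0.\tag{14}$$

The two penalty terms in $m$ differ by at most $C|\nabla w|/\rho$. Absorbing all gradient terms in a drift, we obtain a Borel $\mu$ with $|\mu|\le C/\rho$ and
$$\big|\partial_tw+\tfrac12\operatorname{tr}(\Sigma\nabla^2w)+\mu\cdot\nabla w\big|\le\Phi+2\zeta .$$
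Let $P_{t,t'}$ be the transition operators for this drift. Since $w(1,\cdot)=0$, Itô's formula gives
$$|w(t,\cdot)|\le2\zeta+\int_t^1P_{t,t'}\Phi(t',\cdot)\,dt' .$$
By Lemma 1(i) and (13), $\mathbb E|w(0,X_0)|\le C\eta$. With (10), this proves the bound on the value estimate.

The part of the last integral beyond $t+\rho^2$ is at most $C[\Phi]$. By the Cauchy–Schwarz inequality, the square of the remaining part is at most $\rho^2\int_t^{(t+\rho^2)\wedge1}P_{t,t'}\Phi^2\,dt'$. Apply Lemma 1(i) and integrate in $t$. Since $\rho^2\le v$,
$$[w^2]\le C\big(\zeta^2+[\Phi]^2+\rho^4[\Phi^2]\big)\le C\eta^2.\tag{15}$$

#### Stage 3: The policy is nearly optimal

Define $\Psi\in C^2(\mathbb R)$ by $\Psi(0)=0$ and
$$\Psi'(y)=1+\frac\varsigma2+\frac y{2(\eta+|y|)},\qquad\text{so that}\qquad\Psi''(y)=\frac\eta{2(\eta+|y|)^2}.$$
Put $U=V_\circ+\Psi(w)$ and $\theta=\Psi'(w)$. Then $U(1,\cdot)=h$ and $\nabla U=\theta\nabla V_f+(1-\theta)\nabla V_\circ$.

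If $\varsigma=-1$ then $\theta\in(0,1)$, and if $\varsigma=+1$ then $\theta\in(1,2)$. In particular $|\nabla U|\le3L\rho$. A convex function lies below its chord between two points and above the chord outside them. Applying this to $z\mapsto g(|z|)$ gives, for either sign,
$$\mathcal H^aU\ge\theta\,\mathcal H^aV_f+(1-\theta)\,\mathcal H^aV_\circ+\tfrac12\Psi''(w)|\sigma^\top\nabla w|^2 .$$

Take $a=\pi_f(t,x)$. Then $\mathcal H^aV_f=\mathcal E_f$ and $\mathcal H^aV_\circ=\mathcal E_\circ+q_\circ-q_f$. By (12) and (14), both are at most $C(\Phi+\zeta+|\nabla w|)$ in absolute value. Young's inequality and the bound $|\nabla w|\le2L$ give
$$C|\nabla w|-\tfrac12\Psi''(w)|\sigma^\top\nabla w|^2\le C'\min\{1,\ \eta+w^2/\eta\}.$$
Thus $\mathcal H^{\pi_f}U\ge-\psi$, where
$$\psi=C\big(\Phi+\zeta+\min\{1,\ \eta+w^2/\eta\}\big).$$
This function is bounded by a constant, and $[\psi]\le C\eta$ by (13) and (15). Finally, Lemma 2, the bound $|\Psi(w)|\le2|w|$, and (10) yield
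$$J(\pi_f)\ge\mathbb EV_\circ(0,X_0)-2\,\mathbb E|w(0,X_0)|-C\eta\ge J^*-C'\eta .\qquad∎$$

### A.4 Proof of Theorem 3

Constants in this proof depend only on $d$.

#### Stage 1: The environments

Let $R=100d$ and $G_0(y)=-2\sqrt{R^2+|y|^2}$. Define
$$G(y)=\log\sum_{j\in\mathbb Z^d}e^{G_0(y-j/\rho)},\qquad\tilde h(x)=\rho^2G(x/\rho),\qquad F=\tfrac12\Delta\tilde h+g(|\nabla\tilde h|).$$
The gradient of $G$ is a weighted mean of the gradients of the translates of $G_0$. Its Hessian is the mean of their Hessians plus the covariance of their gradients. Hence $|\nabla G|\le2$, $|\nabla^2G|\le6$, $\Delta G\ge-2d/R$, and $|F|\le3d+4$.

Let $B\subset\mathbb T^d$ be the ball of radius $R\rho$ about $0$. For $x\notin B$, every translate has squared gradient at least $2$ at $x/\rho$, so $\Delta G\ge2-|\nabla G|^2-2d/R$ there. Considering $|\nabla G|\le1$ and $|\nabla G|>1$ separately gives
$$F\ge\tfrac12\mathbf 1_{B^c}-\tfrac1{100}.\tag{16}$$

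Let $D$ be the cube of side $\rho$ centered at $(R\rho,0,\dots,0)$. For small $\rho$ the term $j=0$ dominates on $D$, so $|\nabla\tilde h|\ge\rho$ there. Cut $D$ into $k=\lfloor\log N/\log A\rfloor$ equal slices $D_j$. Choose smooth functions $0\le\chi_j\le1$, supported in the interior of $D_j$, with integral $\rho^d/(2k)$. For $\omega\in\mathcal A^k$ and $0<\alpha\le v/2$, put
$$q_\omega(x,a)=-\alpha\sum_j\chi_j(x)\mathbf 1\{a\ne\omega_j\}.$$
Environment $\omega$ has $\sigma=I$, uniform $X_0$, $h=\varsigma\tilde h$, and

- $b=0$ and $r=-\varsigma F+q_\omega$, if $s\ge\rho$;
- $b=q_\omega\nabla h/|\nabla h|^2$ on $D$, $b=0$ elsewhere, and $r=-\varsigma F$, if $s<\rho$.

In both cases $|b|\le1$, Assumption 1 holds, and $\mathcal H^ah=q_\omega$. The optimal pair is therefore $(h,q_\omega)$, and it is $L$-bounded. There are $A^k\le N$ environments.

#### Stage 2: Errors on the small cube are costly

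For a policy $\pi$, put
$$\psi(t,x)=-q_\omega(x,\pi(t,x)),\qquad \mathsf e(t)=\frac2{\alpha\rho^d}\int\psi(t,x)\,dx\in[0,1].$$
I claim that, for small $\rho$ and $\alpha$,
$$\int_0^1\mathsf e(t)\,dt\ge\tfrac1{10}\quad\Longrightarrow\quad J^*-J(\pi)\ge c_1\alpha.\tag{17}$$

By (7) with $U=h$, we have $J^*-\mathcal J(\pi,u)=\mathbb E^{\pi,u}\int(\psi+\varsigma\Gamma)dt$. If $\varsigma=-1$, we may choose $u=u_U$, for which $\Gamma=0$. If $\varsigma=+1$, any $u$ with $\mathbb E^{\pi,u}\int\Gamma\,dt>\alpha$ already loses $\alpha$. So it suffices to show that $\mathbb E^{\pi,u}\int\psi\,dt\ge c\alpha$ whenever $\mathbb E^{\pi,u}\int\Gamma\,dt\le\alpha$.

Fix such a $u$. We have $u\cdot\nabla\tilde h\ge g(|\nabla\tilde h|)-\Gamma$ and $|b\cdot\nabla\tilde h|\le\alpha$. So $\tilde h(X_t)$ has drift at least $F-\Gamma-\alpha$. The oscillation of $\tilde h$ is at most $\sqrt d\,\rho$. With (16), this gives
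$$\int_0^1\mathbb P^{\pi,u}(X_t\notin B)\,dt\le\tfrac1{50}+2\sqrt d\,\rho+4\alpha\le\tfrac1{25}.$$

Now fix $t\le1-\rho^2$ and switch from $u$ to $\bar u$ at time $t$. By (8) and Pinsker's inequality, this changes the law of $X_{t+\rho^2}$ in total variation by at most
$$\Big(2\rho^{-2}\,\mathbb E^{\pi,u}\int_t^{t+\rho^2}\Gamma\,dt'\Big)^{1/2}.$$
The integral of this quantity over $t$ is at most $\sqrt{2\alpha}$. After the switch, the lower Gaussian bound applies: from any point of $B$, the density on $D$ after time $\rho^2$ is at least $c\rho^{-d}$. Since $0\le\psi\le\alpha$,
$$\mathbb E^{\pi,u}\int_0^1\psi\,dt\ge c\alpha\int_0^{1-\rho^2}\mathbb P^{\pi,u}(X_t\in B)\,\mathsf e(t+\rho^2)\,dt-\alpha\sqrt{2\alpha}.$$
The last integral is at least $\frac1{10}-\frac1{25}-\rho^2$. This proves (17).

#### Stage 3: The data rarely visit the cube

Under any adaptive choice of actions, the state has density at most $C$ at all times. Indeed, given its starting point and the earlier episodes, it has the same one-time marginals as a diffusion with Borel drift bounded by $1$ (Gyöngy, 1986). Integrating the upper Gaussian bound over the uniform starting point gives the claim.

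Fix $j$ and all coordinates of $\omega$ other than $\omega_j$. Let $Q_a$ be the law of the data when $\omega_j=a$. Let $Q_\varnothing$ be the law when every action is penalized on $D_j$. Girsanov's theorem gives
$$\sum_a\mathrm{KL}(Q_\varnothing\|Q_a)\le\frac{\alpha^2}{2\max\{s,\rho\}^2}\,\mathbb E_{Q_\varnothing}\sum_{\text{episodes}}\int_0^1\mathbf 1_{D_j}(X_t)\,dt\le\frac{C\alpha^2n\rho^d}{v^2k}.$$

Suppose $n\le cAk\rho^{-d}v^2/\alpha^2$ with $c$ small. By Pinsker's inequality, the total variation distance between $Q_\varnothing$ and $Q_a$, averaged over $a$, is at most $1/10$.

For the returned policy $\hat\pi$, the weights $2k\rho^{-d}\iint\chi_j\mathbf 1\{\hat\pi=a\}$ lie in $[0,1]$ and sum to one over $a$. For uniformly distributed $\omega$, the weight of $\omega_j$ therefore has mean at most $1/A+1/10\le3/5$. Averaging over $j$, the variable $\int_0^1\mathsf e\,dt$ has mean at least $2/5$. Since it is at most $1$, for some $\omega$ it is at least $1/10$ with probability at least $1/3$.

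Take $\alpha=2\delta/c_1$, which is small enough when $\delta\le cv$. By (17), the algorithm fails in that environment with probability at least $1/3$. Since $k\ge\log N/(2\log A)$, the theorem follows. ∎

### A.5 Proof of Proposition 2

In both parts take $r=-\chi(x)\mathbf 1\{a\ne\omega\}$ with $\omega\in\{0,1\}$, so that $J^*=0$. I show that no policy is $1/8$-optimal for both values of $\omega$. A successful learner must then observe a reward on $\{\chi>0\}$ with probability at least $1/2$, because the two sets of data otherwise coincide.

(i) Take a Lipschitz $\chi$ with $\mathbf 1_{B'}\le\chi\le\mathbf 1_B$, where $B'$ and $B$ are concentric balls of volumes $e^{-\kappa/(2H)}$ and $2e^{-\kappa/(2H)}$. For any policy, some action is used on at least half of $B'$ in at least $H/2$ steps. The one-step transition density is at least some $c_H>0$. When that action is the wrong one, the exponential moment is therefore at least
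$$\big(c_He^{\kappa/(2H)}/2\big)^{H/2}\ge e^{\kappa/5}$$
for large $\kappa$, so $J\le-1/5$. The data visit $B$ at a grid time with probability at most $2nHe^{-\kappa/(2H)}$.

(ii) Take $\chi(x)=\min\{1,(x-\sqrt\kappa/8)^+\}$. The distortion $u=\sqrt\kappa/2$ costs $1/8$, and under it $\mathbb E\int_0^1\chi(X_t)dt\to3/4$ as $\kappa\to\infty$. Hence every policy has $J\le-3/8+1/8+o(1)$ for some $\omega$. An episode reaches $\{\chi>0\}$ with probability at most $2\exp\{-(\sqrt\kappa/8-1)^2/2\}$. ∎

### A.6 Proof of Theorem 4

**The optimal pair is bounded.** As in A.2, $|\partial_tV^*|\le C$. Fix $t$ and put $\varphi(y)=e^{\epsilon V^*(t,\rho y)}$. Equation (2) says that the maximum over $a$ (the minimum, if $\epsilon<0$) of
$$\tfrac12\operatorname{tr}(\Sigma_a\nabla^2\varphi)+\rho b_a\cdot\nabla\varphi+c_a\varphi$$
is zero, where $c_a=\epsilon\rho^2(r_a+\partial_tV^*)$ is bounded by $C$.

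In particular, $\varphi$ is a positive solution of a uniformly elliptic linear equation with bounded measurable coefficients. Harnack's inequality (Gilbarg and Trudinger, 2001, Corollary 9.25) gives $\sup_{B_1(y)}\varphi\le C\varphi(y)$. The second-order part is a convex or concave operator with Lipschitz coefficients. Its interior $W^{2,p}$ estimate (Caffarelli and Cabré, 1995, Theorem 7.1), with interpolation to absorb the gradient term, gives $|\nabla\varphi(y)|\le C\sup_{B_1(y)}\varphi$. Thus $|\nabla V^*|\le C/(|\epsilon|\rho)\le C\rho$.

**An occupation estimate.** Krylov's estimate (Krylov, 1980, Chapter 2) states that an Itô process in $\mathbb R^d$ with bounded drift and bounded, uniformly elliptic diffusion matrix satisfies $\mathbb E\int_0^1\psi(t,X_t)dt\le C\|\psi\|_{L^{d+1}}$. It holds also on any torus of side at least one. To see this, restart whenever the process has moved a distance $1/4$; the expected number of restarts is bounded.

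Now let the drift be bounded by $C/\rho$, and let $0\le\psi\le C$. After rescaling, the variable $\xi_j$ from the proof of Lemma 1 has conditional mean, given the past at time $t_j$, at most
$$C\Big(\rho^{-d-2}\int_{t_j}^{t_{j+1}}\!\!\int\psi^{d+1}\Big)^{1/(d+1)}.$$
Successive conditioning and Hölder's inequality over $j$ give, from any starting time and state,
$$\mathbb E\int\psi\,dt\le\rho^2\log\mathbb E\exp\Big\{\rho^{-2}\int\psi\,dt\Big\}\le C\Big(\rho^{-d}\iint\psi^{d+1}\Big)^{1/(d+1)}.\tag{18}$$

**The value functions.** Stage 1 of A.3 is unchanged, and $\Phi$ is bounded, so $\rho^{-d}\iint\Phi^{d+1}\le C\tau$. By (12), $|\mathcal E_f|\le\Phi+3\zeta+2K|\nabla w|$.

Consequently, $\mathcal H^aV_f-\mathcal H^aV_\circ$ is at least $-(\Phi+4\zeta+2K|\nabla w|)$ at $a=\pi_f$. It is at most $\Phi+4\zeta+2K|\nabla w|$ at $a=\pi_{f_\circ}$. In each case, absorb the gradient and penalty terms in a drift bounded by $C/\rho$, and apply Itô's formula along a weak solution. By (18),
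$$\sup|w|\le\eta:=C\big(\zeta+\tau^{1/(d+1)}\big).$$

**The policy.** Let $U=V_f+\Psi(w)$, where now $\Psi(y)=\rho(y^2+2\eta y)/(4\eta)$. Then $\theta=\Psi'(w)\in[0,\rho]$ and $\Psi''=\rho/(2\eta)$. Since $g$ is $(C/\rho)$-Lipschitz on the relevant range,
$$\mathcal H^aU\ge(1+\theta)\mathcal H^aV_f-\theta\,\mathcal H^aV_\circ-C|\nabla w|+c\rho|\nabla w|^2/\eta .$$
At $a=\pi_f$ we have $\mathcal H^aV_f=\mathcal E_f$ and $\mathcal H^aV_\circ\le\zeta$. Young's inequality gives $\mathcal H^{\pi_f}U\ge-C\Phi-C\eta/\rho$.

Take any weak solution under $\pi_f$. Let $Q$ be the change of measure that adds the drift $\epsilon\Sigma\nabla U$, which is bounded by $C/\rho$. Itô's formula gives
$$J(\pi_f)=\mathbb E\Big[U(0,X_0)+\frac1\epsilon\log\mathbb E^Q\big(e^{\epsilon\int_0^1\mathcal H^{\pi_f}U\,dt}\,\big|\,X_0\big)\Big].$$
By (18), together with Jensen's inequality when $\epsilon>0$, this is at least $\mathbb EU(0,X_0)-C\eta/\rho$.

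The same identity with $V^*$ in place of $U$ shows that $J^*=\mathbb EV^*(0,X_0)$. The comparison principle gives $|V_\circ-V^*|\le\zeta$, so $|U-V^*|\le C\eta$. Hence $J^*-J(\pi_f)\le C\eta/\rho$. ∎
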